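# A Short Proof of the Limits of Ungrounded Emulation: Can Assertions Tell Large from Infinite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models learn from text alone, which makes it natural to ask how much meaning text can reveal. Merrill, Goldberg, Schwartz, and Smith (2021) gave a formal limit: there is a class of simple Python languages whose semantics cannot be emulated, even with an oracle for assertions. We give a six-sentence proof of their theorem, at full strength and directly from the definitions. Like the original, it rests on the fact that a halting computation makes finitely many queries. It replaces the adversarial construction with a limit, and it treats all queries at once, removing a reduction that the original leaves unproved. The same limit also rules out randomized emulation with bounded error.

## 1 Introduction

A language model sees strings, but not the things they refer to. Bender and Koller (2020) argued that such a system cannot acquire meaning. A possible reply is that text carries indirect evidence about meaning: a unit test containing `assert f(2) == 4` says something about `f`.

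Merrill et al. (2021) made this reply precise by letting a learner ask whether any two expressions have the same value in any context. This suffices when values are independent of context. Their main result, their Theorem 2, is that it does not suffice in general. The counterexample is a class, LEQ, whose programs compare a numeral with a hidden threshold.

Later work has moved in other directions. Wu et al. (2023) test the role of context dependence experimentally. Asher et al. (2023) and Cheng and Cotterell (2026) prove limitations in other models, using the Borel hierarchy and information theory, respectively. The original is the only proof of the LEQ theorem that we know of, so it is our point of comparison.

That proof first restricts the learner, "without loss of generality," to one special form of query. It then sorts the queries made when the threshold is infinite, builds a finite threshold from the last one, and finds contexts where the two languages disagree. We keep its central idea of confusing an infinite threshold with a finite one. The background to this idea is classical. The dependence of a halting computation on finitely many oracle answers is the *use principle* (Soare, 1987), and limits as obstacles to learning appear in Gold (1967) and, in topological form, in Apsītis (1994).

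Our contribution is a shorter and complete route from this idea to the theorem, rather than a new mechanism. Every query eventually treats a large threshold $m$ like $\infty$, so every emulator does too. A correct emulator would then give $m<m$ and $m<\infty$ the same truth value (Section 5). We also explain why the remaining ingredients are needed (Section 5.1), and extend the proof to randomized emulators (Section 6).

## 2 Preliminaries

All definitions are those of Merrill et al. (2021). Fix a finite alphabet $\Sigma$. A *context* is a pair of strings $\kappa=\langle l,r\rangle$, and $\lambda^2$ is the pair of empty strings.

### 2.1 Meaning

A language $L\subseteq\Sigma^\star$ comes with a *denotation* $[\![e\mid\kappa]\!]_L$ for each string $e$ and context $\kappa=\langle l,r\rangle$, understood as the value of $e$ inside $ler$. The null value $\emptyset$ marks $e$ as invalid there. The set of expressions valid in $\kappa$ is $\mathrm{supp}_L(\kappa)$.

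### 2.2 Strong Transparency

**Definition 1** (Strong transparency) $L$ is *strongly transparent* if $[\![e\mid\kappa]\!]_L=[\![e\mid\lambda^2]\!]_L$ whenever $e\in\mathrm{supp}_L(\kappa)$.

### 2.3 Assertion Queries

**Definition 2** (Assertion oracle) A *query* consists of any two strings $e,e'$, valid or not, and any context $\kappa$. Its answer $\aleph_L(e,e'\mid\kappa)$ is $1$ if $[\![e\mid\kappa]\!]_L=[\![e'\mid\kappa]\!]_L$, and $0$ otherwise.

For an oracle Turing machine $\mu$, let $\mu_L(e)$ be its output on input $e$ when $\aleph_L$ answers its queries. The queries may be adaptive, and there is no time bound.

## 3 Research Question: What Must an Emulator Do?

An emulator turns each expression into a finite representation. A decoder, which has no oracle, must then compare expressions using only their representations and the context.

**Definition 3** ($\aleph$-emulation) A class $\mathcal L$ is *$\aleph$-emulatable* if some oracle Turing machine $\mu$ and ordinary Turing machine $\delta$ satisfy

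$$[\![e\mid\kappa]\!]_L=[\![e'\mid\kappa]\!]_L\iff\delta\big(\mu_L(e),\mu_L(e')\mid\kappa\big)$$

for every $L\in\mathcal L$, every context $\kappa$, and all $e,e'\in\mathrm{supp}_L(\kappa)$.

In particular, $\mu$ must halt on valid expressions, and it does so without seeing $\kappa$. The question is whether its finitely many queries can prepare $\delta$ for every context.

## 4 Strong Transparency

Under strong transparency they can. We include this positive result for completeness. The proof is the lookup table from Appendix B of Merrill et al. (2021), and nothing later depends on it.

**Theorem 1** (Merrill et al., 2021) *The class of strongly transparent languages is $\aleph$-emulatable.*

*Proof.* Let $\mu_L(e)$ consist of $e$ and the finite table of answers $\aleph_L(x,y\mid\lambda^2)$ for $|x|,|y|\le|e|$. The decoder looks up $(e,e')$ in the table of the longer expression, breaking ties arbitrarily. By transparency, this entry is correct in every context where both are valid. ∎

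## 5 General Case

We now turn to the main theorem.

**Definition 4** For $m\in\mathbb N\cup\{\infty\}$, the strings of $L_m$ are the following programs, with `n` replaced by the decimal numeral of any $n\in\mathbb N$:

```python
def leq() -> bool:          def leq() -> bool:
    return n < M                return n < M
print(leq())                print(True)
```

The expression `M` denotes $m$. Any other well-formed expression occurring in one of these programs denotes its Python 3.8 value at that position. Everything else denotes $\emptyset$. Let $\mathrm{LEQ}=\{L_m\mid m\in\mathbb N\cup\{\infty\}\}$.

We shorten the subscript $L_m$ to $m$. Let $\kappa_n$ be the context around the argument of `print` in the programs with numeral $n$. Both `leq()` and `True` are valid there, and

$$[\![\texttt{leq()}\mid\kappa_n]\!]_m=[\![\texttt{True}\mid\kappa_n]\!]_m\iff n<m.\tag{1}$$

"For all large $m$" will mean for all $m$ above some finite bound, *including* $m=\infty$.

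**Theorem 2** (Merrill et al., 2021) *LEQ is not $\aleph$-emulatable, even if $\delta$ may be an arbitrary function.*

*Proof.* A program uses `M` only in its test `n < M`, which is true for all large $m$. So each side of a given query either is `M` or has, for all large $m$, one fixed value other than $\infty$. Since a large $m$ differs from any such fixed value, the query has the same answer for all large $m$.

Now suppose that $\mu$ and $\delta$ emulate LEQ, and let $R_m=\langle\mu_m(\texttt{leq()}),\mu_m(\texttt{True})\rangle$. Computing $R_\infty$ takes finitely many queries, so for all large $m$ the computation of $R_m$ repeats it step for step, giving $R_m=R_\infty$. For any such finite $m$, Definition 3 and (1) yield the contradiction

$$m<m\iff\delta(R_m\mid\kappa_m)\iff\delta(R_\infty\mid\kappa_m)\iff m<\infty.\qquad∎$$

### 5.1 Discussion

The original proof has a reduction to special queries, a sorted list $n_1,\dots,n_q$, an adversarial threshold $m'$, a separate test parameter $n$, and four displays. Here there is no reduction or list. One number $m$ names both the language and the test context, and the contradiction is a single line. The two remaining ingredients, inspecting the oracle and passing to the limit, are both needed.

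**All queries must be considered.** The original argument examines only queries of the form $\aleph(\texttt{leq()},\texttt{True}\mid\kappa_n)$. Their behavior alone does not imply the theorem.

To see this, enlarge each language by also allowing `M + 1` in place of `M`, with $\infty+1=\infty$. The special queries keep their answers, but the class becomes emulatable. One query comparing `M` with `M + 1` decides whether $m=\infty$, and a finite $m$ can be found by the search in Theorem 3 below. The first three sentences of our proof rule out such a query in LEQ. The last three replace the rest of the original argument.

**The limit must be used.** No argument confined to finitely many of the languages, or to finite thresholds, can succeed.

**Theorem 3** *For $S\subseteq\mathbb N\cup\{\infty\}$, the class $\{L_m\mid m\in S\}$ fails to be $\aleph$-emulatable exactly when $S$ is infinite and contains $\infty$.*

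*Proof.* If $S$ is infinite and contains $\infty$, the proof of Theorem 2 applies with the large finite $m$ chosen from $S$.

Otherwise, let $\mu$ ask $\aleph_m(\texttt{leq()},\texttt{True}\mid\kappa_n)$ for $n=0,1,2,\dots$ By (1), a finite $m$ is the first $n$ with answer $0$. If $\infty\notin S$, this search always ends. If $S$ is finite, $\mu$ can stop once $n$ exceeds every finite member of $S$, and conclude that $m=\infty$. In either case, $\mu$ outputs $\langle e,m\rangle$ on input $e$. Knowing $m$, the decoder evaluates both expressions in the given context and compares them. ∎

## 6 Towards Probabilistic Emulation

Real language users make mistakes, and Merrill et al. (2021) ask how their results would change under a probabilistic notion of emulation. One natural version lets $\mu$ and $\delta$ toss coins and halt with probability one. It then asks for a correct answer with probability at least $\frac12+\gamma$, for some fixed $\gamma>0$, on every language, context, and valid pair of expressions.

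A threshold built from the queries would now depend on the coins. Our proof applies to all large $m$, so it carries over directly.

**Theorem 4** *For no $\gamma>0$ does LEQ have a randomized emulator with success probability at least $\frac12+\gamma$.*

*Proof.* Suppose it does, and use the same coin tosses in every language. With probability one, the computation of $R_\infty$ halts, and then $R_m=R_\infty$ for all large $m$, as in Theorem 2. By bounded convergence, $\Pr[R_m\ne R_\infty]\to0$.

For finite $m$, compare `leq()` with `True` in $\kappa_m$, once in $L_m$ and once in $L_\infty$. By (1), the correct answers differ. Whenever $R_m=R_\infty$, the decoder gives the same answer both times, so at most one is correct. Adding the two success probabilities gives

$$1+2\gamma\le1+\Pr[R_m\ne R_\infty],$$

which fails for sufficiently large finite $m$. ∎

A fair coin achieves success probability $\frac12$, so the constant is optimal.

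## 7 Stepping Back

**Key Takeaways** The impossibility theorem comes from one mismatch. Finitely many assertions separate $L_\infty$ from only finitely many other languages in LEQ, while a correct representation must separate it from all of them. Neither an uncomputable decoder nor randomness removes this obstacle. Like the original theorem, these results concern a formal class and do not by themselves establish anything about natural language.

**Open Questions** Theorem 3 describes the emulatable subclasses of LEQ. Is there an equally concrete description for richer languages with variable binding? Also, Theorems 2 and 4 concern worst-case contexts. If contexts are instead drawn from a realistic distribution, how many assertions does accurate emulation require?

## References

Kalvis Apsītis. 1994. Derived sets and inductive inference. In *Algorithmic Learning Theory*, pages 26–39.

Nicholas Asher, Swarnadeep Bhar, Akshay Chaturvedi, Julie Hunter, and Soumya Paul. 2023. Limits for learning with language models. arXiv:2306.12213.

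Emily M. Bender and Alexander Koller. 2020. Climbing towards NLU: On meaning, form, and understanding in the age of data. In *Proceedings of ACL*, pages 5185–5198.

Emily Cheng and Ryan Cotterell. 2026. A formal limitation on learning human language from textual corpora. arXiv:2608.28560.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10(5):447–474.

William Merrill, Yoav Goldberg, Roy Schwartz, and Noah A. Smith. 2021. Provable limitations of acquiring meaning from ungrounded form: What will future language models understand? *Transactions of the Association for Computational Linguistics*, 9:1047–1060. arXiv:2104.10809.

Robert I. Soare. 1987. *Recursively Enumerable Sets and Degrees*. Springer.

Zhaofeng Wu, William Merrill, Hao Peng, Iz Beltagy, and Noah A. Smith. 2023. Transparency helps reveal when language models learn meaning. *Transactions of the Association for Computational Linguistics*, 11. arXiv:2210.07468.
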